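# Shortest Confidence Intervals Based on the Consistently Tuned Adaptive LASSO Are NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the adaptive LASSO with least squares weights and uniform, consistent tuning in a linear model with $k$ regressors and positive definite limiting Gram matrix $\mathbf C$. A fixed-length interval for the first coefficient, centred at the estimator, has critical half-length $K(\mathbf C)\sqrt{\lambda_n(\mathbf C^{-1})_{11}/n}$, where $1\le K(\mathbf C)\le\sqrt k$. We show that it is NP-hard to distinguish $K\le1+\varepsilon$ from $K\ge k^{1/2-\varepsilon}$, even if the condition number of $\mathbf C$ is bounded by a constant depending only on $\varepsilon$. A polynomial gap remains under every bound $\kappa>1$ on the condition number. For polylogarithmic condition numbers, it is NP-hard to distinguish $K\le k^\varepsilon$ from $K\ge(1-\varepsilon)\sqrt k$. Hence, unless $\mathrm P=\mathrm{NP}$, the elementary bound $\sqrt k$ has the best worst-case approximation exponent attainable in polynomial time. The same holds for the asymptotic maximal bias.

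## 1 Introduction

> Easier said than done.
>
> *Proverb*

Zou (2006) introduced the adaptive LASSO and showed that it can combine consistent model selection with efficient estimation of fixed non-zero coefficients. For inference, consistent selection has a price. Pötscher (2009) proved that honest confidence sets based on sparse estimators must be large. Pötscher and Schneider (2010) determined the shortest intervals based on the adaptive LASSO for orthogonal regressors.

Correlated regressors were treated in the thesis of Amann (2018) and in Amann and Schneider (2023). Under uniform, consistent tuning, the possible limits of the scaled estimation error form the set
$$\mathcal M(\mathbf C)=\{m\in\mathbb R^k: m_j(\mathbf Cm)_j\le1\text{ for all }j\}.$$
Its open supersets give asymptotic infimal coverage 1, and its contractions give coverage 0. Reichold and Schneider (2025) carried the construction over to cointegrating regressions.

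Membership in $\mathcal M$ is easy to test. An interval for one coefficient, however, requires a projection of this set, which is in general not convex. Section 3.3 of the thesis bounds the bias by adding the $k$ inequalities, which gives the ellipsoid $m'\mathbf Cm\le k$. Projecting the ellipsoid may overstate the necessary length by the factor $\sqrt k$. For the ordinary LASSO, studied by Ewald and Schneider (2018), the corresponding set is a parallelepiped, whose projections are explicit. One may therefore hope for a formula, or at least a good computable bound, in the adaptive case as well.

We show that there is none unless $\mathrm P=\mathrm{NP}$. Let $K(\mathbf C)\in[1,\sqrt k]$ be the normalised half-length of the projection.

- For every $\kappa>1$ there is an exponent $h(\kappa)>0$ such that it is NP-hard to distinguish $K\le1+\varepsilon$ from $K\ge k^{h(\kappa)}$ among matrices with condition number at most $\kappa$. Moreover, $h(\kappa)\to1/2$ as $\kappa\to\infty$, which matches the ellipsoid.
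- Unless $\mathrm P=\mathrm{NP}$, every upper bound on $K$ computable in polynomial time is at least $(1-\varepsilon)\sqrt k$ on some designs with $K\le k^\varepsilon$.
- Without any complexity assumption, there are designs with bounded $K$ on which no weighted sum of the $k$ inequalities gives a bound below $(1-\varepsilon)\sqrt k$.

The computational lower bounds extend to intervals of random length whose scaled endpoints are functions of $\mathbf C$ and the scaled estimator. They do not concern intervals that use the response in other ways, such as the least squares interval.

The constant $K$ plays a role similar to the post-selection constant of Berk et al. (2013), which also has a Scheffé-type upper bound. Hardness results are known for design conditions of the LASSO (Dobriban and Fan, 2016) and for its tuning by validation (Sharma, 2026). Mathematically closer are results on robust non-singularity and the structured singular value (Poljak and Rohn, 1993; Fu, 1997), including the unbounded gap to the diagonal scaling bound found by Treil (n.d.). These concern other quantities and general matrices. We know of no earlier hardness result for $K$.

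Two of our tools are borrowed. The change of variables in Section 4.1 is the passage to scattering variables in network theory (Belevitch, 1968). Encoding a gap satisfiability problem by sign vectors in a subspace is familiar from discrepancy theory (Charikar, Newman and Nikolov, 2011). Our main step, Proposition 10, amplifies this constant gap to a power of $k$ within the class of well-conditioned positive definite matrices.

Section 2 fixes the setting, and Section 3 explains the statistical meaning of $K$. The designs are constructed and analysed in Section 4. Section 5 contains the main results and Section 6 concludes. The appendix supplies the NP-hard problem from which we reduce.

## 2 Setting

> Begin at the beginning.
>
> *Lewis Carroll*

### 2.1 Model assumptions

We use the model of Amann (2018).

i. We observe $y=\mathbf X_n\beta+\zeta$. The parameter $\beta\in\mathbb R^k$ is non-random and may depend on $n$.

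ii. The components of $\zeta$ are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$.

iii. The matrix $\mathbf X_n$ is non-random with rank $k$, and $\mathbf C_n=\mathbf X_n'\mathbf X_n/n$ converges to a positive definite matrix $\mathbf C$.

In statements on coverage and bias, $k$ and $\mathbf C$ are fixed and $n\to\infty$. In statements on computation, the input is a rational matrix $\mathbf C$ of arbitrary dimension.

### 2.2 The estimator

Let $\hat\beta_n^{\rm LS}$ be the least squares estimator. Put $\hat w_{n,j}=1/|\hat\beta^{\rm LS}_{n,j}|$, with $\hat w_{n,j}=0$ if the denominator vanishes. The adaptive LASSO estimator $\hat\beta_n^{\rm A}$ minimises
$$\|y-\mathbf X_nb\|^2+2\lambda_n\sum_{j=1}^k\hat w_{n,j}|b_j|.$$
We assume $\lambda_n\to\infty$ and $\lambda_n/n\to0$ throughout.

### 2.3 Notation

We write $t_n=\sqrt{\lambda_n/n}$ and $\omega=\sqrt{(\mathbf C^{-1})_{11}}$. The ratio of the largest to the smallest eigenvalue of $\mathbf C$ is $\operatorname{cond}(\mathbf C)$. Norms are Euclidean, $\mathbf 1$ is a vector of ones, and $u_N=\mathbf 1/\sqrt N\in\mathbb R^N$. A *sign vector* has all entries in $\{-1,1\}$.

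It is *NP-hard to distinguish* two properties if some polynomial-time map sends satisfiable Boolean formulas to instances with one of them and unsatisfiable formulas to instances with the other.

## 3 Properties of the interval constant

> Measure twice, cut once.
>
> *Proverb*

We use two known facts. The first is Lemma 1 of Amann (2018). The second is the uniformly tuned case of Theorem 19 and Proposition 21 there.

**Lemma 1.**

(a) For every outcome, $(\hat\beta_n^{\rm A}-\hat\beta_n^{\rm LS})/t_n\in\mathcal M(\mathbf C_n)$.

(b) For every $m\in\mathcal M(\mathbf C)$ there is a parameter sequence $\beta_n$ under which $(\hat\beta_n^{\rm A}-\beta_n)/t_n\to m$ in probability.

**Definition 2.** Let $\mathcal M_0(\mathbf C)=\{m:|m_j(\mathbf Cm)_j|\le1\text{ for all }j\}$, and
$$K(\mathbf C)=\max_{m\in\mathcal M(\mathbf C)}\frac{m_1}{\omega},\qquad K_0(\mathbf C)=\max_{m\in\mathcal M_0(\mathbf C)}\frac{m_1}{\omega}.$$

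**Lemma 3.** Both maxima exist, and $1\le K_0\le K\le\sqrt k$.

**Proof** Both sets are closed and symmetric, and $\mathcal M_0\subseteq\mathcal M\subseteq\{m:m'\mathbf Cm\le k\}$. The Cauchy–Schwarz inequality gives $m_1\le\omega\sqrt{m'\mathbf Cm}$. Finally, the first column of $\mathbf C^{-1}/\omega$ lies in $\mathcal M_0$ and has first entry $\omega$. ❑

**Proposition 4.**

(a) *The probability $\inf_\beta\mathbb P_\beta(|\hat\beta^{\rm A}_{n,1}-\beta_1|\le d\,\omega t_n)$ tends to 1 if $d>K$ and to 0 if $d<K$.*

(b) *We have $\sup_\beta|\mathbb E_\beta\hat\beta^{\rm A}_{n,1}-\beta_1|/(\omega t_n)\to K$.*

(c) *If $0<|x|<K_0\omega$, there is a parameter sequence with $\beta_{n,1}=xt_n$ and $\mathbb P_{\beta_n}(\hat\beta_n^{\rm A}=\mathbf 0)\to1$.*

**Proof** Write $(\hat\beta_n^{\rm A}-\beta)/t_n=D_n+Z_n$ with $Z_n=(\hat\beta_n^{\rm LS}-\beta)/t_n$. The law of $Z_n$ does not depend on $\beta$. It has mean zero and covariance $\sigma^2\mathbf C_n^{-1}/\lambda_n\to0$.

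The sets $\mathcal M(\mathbf C_n)$ are uniformly bounded, and every accumulation point of a sequence $m_n\in\mathcal M(\mathbf C_n)$ lies in $\mathcal M(\mathbf C)$. By Lemma 1(a), $|D_{n,1}|\le K\omega+o(1)$, uniformly in the parameter and the outcome. By Lemma 1(b), $D_{n,1}\to K\omega$ in probability along some parameter sequence. These facts give (a) and, by bounded convergence, (b).

For (c), multiply a maximiser of $m_1$ over $\mathcal M_0$ by $x/(K_0\omega)$. The resulting vector $m$ satisfies $m_1=x$ and $|m_j(\mathbf Cm)_j|<1$ for all $j$. After a small change of $m_2,\dots,m_k$, all its entries are also non-zero. Under $\beta_n=t_nm$, the vector $z=\hat\beta_n^{\rm LS}/t_n$ tends to $m$ in probability. If all $z_j\ne0$, the subgradient condition for $\hat\beta_n^{\rm A}=\mathbf 0$ reads $|z_j(\mathbf C_nz)_j|\le1$ for all $j$. It therefore holds with probability tending to 1. ❑

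## 4 A family of design matrices

> A chain is no stronger than its weakest link.
>
> *Proverb*

### 4.1 Change of variables

**Lemma 5.** Let $\mathbf S$ be symmetric with operator norm less than 1. Then $\mathbf C=(\mathbf I-\mathbf S)(\mathbf I+\mathbf S)^{-1}$ is positive definite. Every $m$ can be written uniquely as $m=p+q$ with $q=\mathbf Sp$, and
$$m_j(\mathbf Cm)_j=p_j^2-q_j^2 .$$

**Proof** An eigenvalue $x$ of $\mathbf S$ corresponds to the eigenvalue $(1-x)/(1+x)>0$ of $\mathbf C$. For $p=(\mathbf I+\mathbf S)^{-1}m$ we have $\mathbf Cm=p-q$. ❑

One may think of coordinate $j$ as receiving a signal $q_j$ and emitting a signal $p_j$. The constraint allows it to add one unit of energy and to change signs freely.

We connect a large block of source coordinates to the first coordinate through a chain of layers. Along the chain, the signal is projected alternately onto the constant vectors and onto a subspace $V$. If $V$ contains a sign vector, sign changes carry the signal through both projections without loss. If $V$ is far from all sign vectors, each repetition causes an additional loss. Since $\mathbf S$ must be symmetric, signals also travel backwards, and we have to show that reflections cannot undo this loss.

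### 4.2 Construction

**Definition 6.** The data are:

- a subspace $V\subseteq\mathbb R^N$ with a rational basis, where $2N$ is a perfect square;
- a positive perfect square $B$ and an integer $L\ge1$;
- rational numbers $\rho_1,\dots,\rho_L,r\in(0,1)$.

Let $k=1+4LN+B$. Split $p\in\mathbb R^k$ into its first coordinate $p_1$, *layers* $(p^{\ell,+},p^{\ell,-})\in\mathbb R^N\times\mathbb R^N$ for $\ell=1,\dots,2L$, and a *source block* $f_0(p)\in\mathbb R^B$. We pass to the orthonormal coordinates consisting of $f_0(p)$ and
$$b_\ell(p)=\frac{p^{\ell,+}+p^{\ell,-}}{\sqrt2},\qquad f_\ell(p)=\frac{p^{\ell,+}-p^{\ell,-}}{\sqrt2}\quad(1\le\ell\le2L),\qquad b_{2L+1}(p)=p_1 .$$
Let $\Pi$ be the orthogonal projection onto $V$. Put $a_{2i-2}=a_{2i-1}=\rho_i$ for $1\le i\le L$, put $a_{2L}=r$, and let
$$U_\ell=\begin{cases}u_Nu_B'&\ell=0,\\ \Pi&\ell\text{ odd},\\ u_Nu_N'&\ell\text{ even},\ 0<\ell<2L,\\ u_N'&\ell=2L.\end{cases}$$
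Define $q=\mathbf Sp$ by
$$b_{\ell+1}(q)=a_\ell U_\ell f_\ell(p),\qquad f_\ell(q)=a_\ell U_\ell'b_{\ell+1}(p)\qquad(0\le\ell\le2L),\tag{1}$$
and set $\mathbf C=(\mathbf I-\mathbf S)(\mathbf I+\mathbf S)^{-1}$.

**Lemma 7.** The matrix $\mathbf C$ is rational and positive definite. It is computable in time polynomial in $k$ and the encoding length of the data. With $\bar a=\max_\ell a_\ell$,
$$\operatorname{cond}(\mathbf C)\le\Big(\frac{1+\bar a}{1-\bar a}\Big)^2,\qquad\omega^2=\frac{1+r^2}{1-r^2}.$$

**Proof** In the new coordinates, $\mathbf S$ is the direct sum of the symmetric blocks $a_\ell\left(\begin{smallmatrix}0&U_\ell'\\U_\ell&0\end{smallmatrix}\right)$. All singular values of $U_\ell$ are 0 or 1, so the eigenvalues of $\mathbf S$ are among $0$ and $\pm a_\ell$. This gives positive definiteness and the bound on the condition number.

The first canonical unit vector equals $(v_++v_-)/\sqrt2$, where $v_\pm$ are unit eigenvectors of the last block with eigenvalues $\pm r$. Hence $\omega^2=\frac12\big(\frac{1+r}{1-r}+\frac{1-r}{1+r}\big)$.

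In the original coordinates, the non-zero entries of $\mathbf S$ have the form $\pm a_0/\sqrt{2NB}$, $\pm r/\sqrt{2N}$, or $\pm a_\ell(U_\ell)_{ij}/2$ with $0<\ell<2L$. All are rational. Both $\Pi$ and $\mathbf C$ are obtained by rational matrix multiplication and inversion. ❑

### 4.3 A lower bound for the constant

Put
$$\theta=\prod_{\ell=0}^{2L}a_\ell=r\prod_{i=1}^L\rho_i^2,\qquad \Lambda=2\theta\sqrt{\frac{B(1-r^2)}{(1-\theta^4)(1+r^2)}}.\tag{2}$$

**Proposition 8.** *For every $s\in V$ there is a vector $m=m(s)$ with $m_1=\Lambda\omega$ such that $m_j(\mathbf Cm)_j$ equals*

- *$0$ for $j=1$;*
- *$1$ in the source block;*
- *a multiple of $s_i^2-1$ at position $i$ of either half of a layer, with a factor that does not depend on $s$.*

*In particular, $K_0(\mathbf C)\ge\Lambda$ if $V$ contains a sign vector.*

**Proof** Let $w_0=u_B$, let $w_\ell=s/\sqrt N$ for odd $\ell$, and let $w_\ell=u_N$ for even $\ell\ge2$. Then $U_\ell'U_\ell w_\ell=w_\ell$. Define numbers by
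$$x_0=\sqrt{B/(1-\theta^4)},\qquad x_{\ell+1}=a_\ell x_\ell,\qquad y_{2L+1}=x_{2L+1},\qquad y_\ell=a_\ell y_{\ell+1}.$$
Thus $x_{2L+1}=\theta x_0$ and $y_0=\theta^2x_0$. Specify $p$ by
$$f_\ell(p)=x_\ell w_\ell,\qquad b_{\ell+1}(p)=y_{\ell+1}U_\ell w_\ell\qquad(0\le\ell\le2L).$$
By (1), $q=\mathbf Sp$ satisfies $f_\ell(q)=y_\ell w_\ell$ and $b_{\ell+1}(q)=x_{\ell+1}U_\ell w_\ell$. Set $m=p+q$.

We have $p_1=q_1=\theta x_0$, so $m_1=2\theta x_0=\Lambda\omega$. In the source block, $p_j^2-q_j^2=(x_0^2-y_0^2)/B=1$. In an odd layer,
$$p_i^{\ell,\pm}=\frac{y_\ell\pm x_\ell s_i}{\sqrt{2N}},\qquad q_i^{\ell,\pm}=\frac{x_\ell\pm y_\ell s_i}{\sqrt{2N}},$$
so the difference of the squares is $(x_\ell^2-y_\ell^2)(s_i^2-1)/(2N)$. In an even layer, the numerators are $y_\ell s_i\pm x_\ell$ and $x_\ell s_i\pm y_\ell$, which gives the same expression with the opposite sign. Lemma 5 completes the proof. ❑

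### 4.4 An upper bound for the constant

**Definition 9.** Let $\gamma\in(0,1)$. The subspace $V\subseteq\mathbb R^N$ is *$\gamma$-uneven* if, for all $v\in V$ and $t>0$, at least $\gamma N$ indices $j$ satisfy $\big||v_j|-t\big|\ge t/3$.

**Proposition 10.** *Let $V$ be $\gamma$-uneven, and put*
$$c_i=\frac{\gamma}{54}\sqrt{1-\rho_i^4},\qquad\mu_i=\frac{\rho_i^4}{1+c_i},\qquad H=1+B\prod_{i=1}^L\mu_i+8N\sum_{i=1}^L\prod_{l=i+1}^L\mu_l .$$
*Then $K(\mathbf C)\le1+2r\sqrt{H/(1-r^4)}$.*

**Proof** Let $m=p+q\in\mathcal M(\mathbf C)$ with $q=\mathbf Sp$, so that $p_j^2-q_j^2\le1$ for all $j$. Define the net inflows and outflows
$$F_\ell=\|b_\ell(q)\|^2-\|b_\ell(p)\|^2,\qquad G_\ell=\|f_\ell(p)\|^2-\|f_\ell(q)\|^2 .$$
Let $E_\ell$ be the sum of $|p_j^2-q_j^2|$ over the $2N$ coordinates of layer $\ell$.

*Step 1: energy balance.* Summing over the source block gives $G_0\le B$. The difference $G_\ell-F_\ell$ is the sum of $p_j^2-q_j^2$ over layer $\ell$. Since $x+|x|\le2$ for $x\le1$,
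$$G_\ell\le F_\ell-E_\ell+4N\qquad(1\le\ell\le2L).\tag{3}$$
Next write $f=f_\ell(p)$, $b=b_{\ell+1}(p)$ and $a=a_\ell$. The matrices $P=U_\ell'U_\ell$ and $Q=U_\ell U_\ell'$ are orthogonal projections. By (1), $G_\ell=\|f\|^2-a^2\|Qb\|^2$ and $F_{\ell+1}=a^2\|Pf\|^2-\|b\|^2$. Therefore
$$a^2G_\ell-F_{\ell+1}=a^2\|f-Pf\|^2+\|b-Qb\|^2+(1-a^4)\|Qb\|^2 .\tag{4}$$

*Step 2: the loss at an odd layer.* Fix $\ell=2i-1$ and abbreviate $\rho=\rho_i$, $c=c_i$ and $\eta=1-\rho^4$. The range of $U_{\ell-1}$ is spanned by $\mathbf 1$. We may therefore write
$$b_\ell(q)=\alpha\mathbf 1,\qquad b_\ell(p)=\bar b\,\mathbf 1+g,\qquad f_\ell(p)=v+\varphi,$$
with scalars $\alpha,\bar b$ and vectors $g\perp\mathbf 1$, $v\in V$, $\varphi\perp V$. We claim that
$$R:=\|g\|^2+\|\varphi\|^2+E_\ell+\eta N\bar b^2\ \ge\ cF_\ell .\tag{5}$$
Since $F_\ell\le N(\alpha^2-\bar b^2)$, we may assume $\tau:=|\alpha|-|\bar b|>0$.

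For $j=1,\dots,N$ choose signs $\chi_j^\pm\in\{-1,1\}$ such that
$$e_j^\pm=p_j^{\ell,\pm}-\chi_j^\pm q_j^{\ell,\pm}\quad\text{satisfies}\quad|e_j^\pm|=\big||p_j^{\ell,\pm}|-|q_j^{\ell,\pm}|\big| .$$
Put $e_j=\sqrt{(e_j^+)^2+(e_j^-)^2}$. The inequality $(|x|-|y|)^2\le|x^2-y^2|$ gives $\sum_je_j^2\le E_\ell$.

At least $\gamma N$ indices $j$ satisfy $\big||v_j|-|\alpha|\big|\ge|\alpha|/3$. For each of them there are two cases.

- If $\chi_j^+=\chi_j^-$, then $\bar b+g_j=\chi_j^+\alpha+(e_j^++e_j^-)/\sqrt2$. Hence $\tau\le|g_j|+e_j$.
- If $\chi_j^+=-\chi_j^-$, then $v_j+\varphi_j=\chi_j^+\alpha+(e_j^+-e_j^-)/\sqrt2$. Hence $\tau/3\le|\alpha|/3\le|\varphi_j|+e_j$.

In both cases $\tau^2\le27(g_j^2+\varphi_j^2+e_j^2)$. Summing over these indices yields
$$\gamma N\tau^2\le27\big(\|g\|^2+\|\varphi\|^2+E_\ell\big).$$
Using $2\tau|\bar b|\le\tau^2/\sqrt\eta+\sqrt\eta\,\bar b^2$ and $\eta\le1$, we obtain
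$$F_\ell\le N(\tau^2+2\tau|\bar b|)\le\frac{2N\tau^2+\eta N\bar b^2}{\sqrt\eta}\le\frac{54}{\gamma\sqrt\eta}\,R .$$
This is (5).

*Step 3: decay along the chain.* Put $W=F_\ell-E_\ell-\|\varphi\|^2\le F_\ell$. By (5), and by (4) at index $\ell-1$,
$$(1+c)W\le W+R=F_\ell+\|g\|^2+\eta N\bar b^2\le\rho^2G_{\ell-1}.$$
Now apply (3) at $\ell+1$, then (4) at $\ell$, then (3) at $\ell$:
$$G_{\ell+1}\le F_{\ell+1}+4N\le\rho^2\big(G_\ell-\|\varphi\|^2\big)+4N\le\rho^2W+8N .$$
Thus $G_{2i}\le\mu_iG_{2i-2}+8N$, whatever the signs of the flows. Iterating from $G_0\le B$ gives $G_{2L}\le H-1$.

*Step 4: the first coordinate.* By (1) and $p_1^2\le1+q_1^2$,
$$q_1^2\le r^2\|f_{2L}(p)\|^2=r^2\big(G_{2L}+r^2p_1^2\big)\le r^2H+r^4q_1^2 .$$
Hence $|q_1|\le r\sqrt{H/(1-r^4)}$. The result follows from $|m_1|\le1+2|q_1|$ and $\omega\ge1$. ❑

The next choice of parameters makes $\Lambda$ almost as large as possible while keeping the upper bound independent of $B$.

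**Lemma 11.** Fix $\varepsilon\in(0,1)$ and a rational $\gamma\in(0,1)$. There is a constant $A=A(\varepsilon,\gamma)$ with the following property. For every perfect square $B\ge4$ one can choose $L\le A\log^4B$ and $\rho_1,\dots,\rho_L,r$, in time polynomial in $B$, such that for every $V$ as in Definition 6
$$\operatorname{cond}(\mathbf C)\le A\log^{12}B,\qquad\Lambda\ge(1-\varepsilon/2)\sqrt B,$$
and $K(\mathbf C)\le A\sqrt N$ if $V$ is $\gamma$-uneven.

**Proof** Choose a rational $r<1$ with $2r/(1+r^2)>1-\varepsilon/2$. By (2), $\Lambda/\sqrt B$ is continuous in $\theta$ and equals $2r/(1+r^2)$ at $\theta=r$. Hence there is a rational $\xi\in(0,1/6)$ such that $\Lambda\ge(1-\varepsilon/2)\sqrt B$ whenever $(1-6\xi)r\le\theta\le r$. Put
$$c_0=\frac{\gamma}{54}\sqrt{\xi/2},\qquad L=\big(\lceil1/c_0\rceil\lceil\log_2B\rceil\big)^4,\qquad\rho_{L+1-j}=1-\frac{\xi}{j\lceil\sqrt j\rceil}\quad(1\le j\le L).$$
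Since $\sum_jj^{-3/2}<3$, we have $\theta\ge(1-6\xi)r$. Lemma 7 gives $\operatorname{cond}(\mathbf C)=O(L^3)$.

Furthermore, $1-\rho_{L+1-j}^4\ge\xi/(2j^{3/2})$, so $c_{L+1-j}\ge c_0j^{-3/4}$. As $1+x\ge2^x$ on $[0,1]$, the product of the last $j$ of the numbers $\mu_i$ is at most $2^{-c_0j^{1/4}}$. For $j=L$ this is at most $1/B$. Therefore
$$H\le2+8N\sum_{j\ge0}2^{-c_0j^{1/4}}=O(N),$$
and Proposition 10 applies. ❑

## 5 Confidence intervals

> Better safe than sorry.
>
> *Proverb*

### 5.1 Hardness of the critical length

**Theorem 12.** *There is a rational-valued function $h:(1,\infty)\to(0,1/2)$, with $1/2-h(\kappa)=O(\kappa^{-1/4})$ as $\kappa\to\infty$, such that the following holds for every $\varepsilon\in(0,1)$.*

(a) *For every $\kappa>1$, among rational positive definite matrices with $\operatorname{cond}(\mathbf C)\le\kappa$, it is NP-hard to distinguish*
$$K(\mathbf C)\le1+\varepsilon\qquad\text{from}\qquad K_0(\mathbf C)\ge k^{h(\kappa)} .$$

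(b) *There is a constant $A=A(\varepsilon)$ such that, among rational positive definite matrices with $\operatorname{cond}(\mathbf C)\le A\log^{12}k$, it is NP-hard to distinguish*
$$K(\mathbf C)\le k^\varepsilon\qquad\text{from}\qquad K_0(\mathbf C)\ge(1-\varepsilon)\sqrt k .$$

*In both parts, $k$ may be required to exceed any given constant.*

**Proof** We reduce from Lemma 17 in the appendix. It provides an absolute rational constant $\gamma$ and a subspace $V\subseteq\mathbb R^N$ that either contains a sign vector or is $\gamma$-uneven. We may take $N$ larger than any given constant.

(a) Choose a rational $\rho\in(0,1)$ with $1-4/\sqrt\kappa\le\rho\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Put
$$\eta=1-\rho^4,\qquad c=\frac{\gamma\sqrt\eta}{54},\qquad\mu=\frac{\rho^4}{1+c},\qquad h^*=\frac{\log(1+c)}{2\log(1/\mu)}\in(0,\tfrac12).$$
Since $\eta\le16/\sqrt\kappa$, we have, as $\kappa\to\infty$,
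$$\frac12-h^*=\frac{\log(1/\rho^2)}{\log(1/\mu)}\le\frac{-\log(1-\eta)}{2\log(1+c)}=O(\sqrt\eta)=O(\kappa^{-1/4}).$$
Let $h(\kappa)$ be a positive rational number in $(h^*-1/\kappa,h^*)$. Fix an integer $D\ge1$ with $1/(2D)<h^*-h(\kappa)$.

Apply Definition 6 with $B=N^{2D}$, $r=1/N$ and all $\rho_i=\rho$. Let $L$ be the least integer with $\mu^LB\le1$. It can be found in polynomial time, because $\mu$ is a fixed algebraic number. For large $N$ we have $L=O(\log N)$, $k\le2B$ and $r\le\min(\rho,1/2)$. By Lemma 7, the reduction takes polynomial time and $\operatorname{cond}(\mathbf C)\le\kappa$.

If $V$ is $\gamma$-uneven, then $H\le2+8N/(1-\mu)$. Proposition 10 gives $K\le1+O(N^{-1/2})$, which is at most $1+\varepsilon$ for large $N$.

Now suppose that $V$ contains a sign vector. From $L\le1+\log B/\log(1/\mu)$ we get $\rho^{2L}\ge\rho^2B^{h^*-1/2}$. Proposition 8, equation (2) and $r\le1/2$ give
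$$K_0\ge\Lambda\ge\theta\sqrt B\ge\rho^2B^{h^*-1/(2D)} .$$
For large $N$ this is at least $k^{h(\kappa)}$.

(b) Fix an integer $D>1/(4\varepsilon)$, let $B=N^{2D}$, and use the parameters of Lemma 11. Then $k/B\to1$ as $N\to\infty$. If $V$ is $\gamma$-uneven, then $K\le AB^{1/(4D)}\le k^\varepsilon$ for large $N$. If $V$ contains a sign vector, then $K_0\ge(1-\varepsilon/2)\sqrt B\ge(1-\varepsilon)\sqrt k$ for large $N$. ❑

*Remark.* Since $K_0\le K$, part (a) with large $\kappa$ shows that it is NP-hard to approximate $K$ within a factor $k^{1/2-\varepsilon}$. By Lemma 3, the exponent $1/2$ is exact. By Proposition 4, the statement applies both to the critical interval length and to the asymptotic maximal bias. As $\kappa$ may also be arbitrarily close to 1, a polynomial gap occurs even for nearly orthogonal regressors.

### 5.2 Intervals of random length

One might try to avoid the difficulty by letting the length and position of the interval depend on the estimate. This fails because Theorem 12 bounds $K_0$, and not only $K$, from below.

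**Definition 13.** An *interval rule* assigns a compact interval $I(\mathbf C,z)$ to every rational positive definite $k\times k$ matrix $\mathbf C$ and every $z\in\mathbb R^k$, with endpoints measurable in $z$. It is *valid* if, for every such $\mathbf C$ and every model and tuning as in Section 2 with limit $\mathbf C$,
$$\limsup_{n\to\infty}\ \inf_\beta\ \mathbb P_\beta\big(\beta_1\in t_nI(\mathbf C,\hat\beta_n^{\rm A}/t_n)\big)>0 .$$
It is *polynomial* if the endpoints of $I(\mathbf C,\mathbf 0)$ are rational and computable from $\mathbf C$ in polynomial time.

Validity requires only positive coverage. The running time is restricted only when the empty model is selected. By Lemma 3 and Proposition 4(a), the interval centred at $z_1$ with a rational half-length slightly above $\sqrt k\,\omega$ is a valid polynomial rule.

**Theorem 14.** *Suppose $\mathrm P\ne\mathrm{NP}$. Let $I$ be a valid polynomial interval rule, and let $\varepsilon\in(0,1)$ be rational.*

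(a) *For every $\kappa>1$ there are matrices of arbitrarily large dimension with $\operatorname{cond}(\mathbf C)\le\kappa$ and $K(\mathbf C)\le1+\varepsilon$ for which $I(\mathbf C,\mathbf 0)$ has half-length at least $k^{h(\kappa)}\omega$.*

(b) *There are matrices of arbitrarily large dimension with $\operatorname{cond}(\mathbf C)=O(\log^{12}k)$ and $K(\mathbf C)\le k^\varepsilon$ for which $I(\mathbf C,\mathbf 0)$ has half-length at least $(1-\varepsilon)\sqrt k\,\omega$.*

**Proof** If $I(\mathbf C,\mathbf 0)$ omitted a point $x$ with $0<|x|<K_0\omega$, the coverage probability would tend to zero along the sequence of Proposition 4(c). Hence $I(\mathbf C,\mathbf 0)$ always has half-length at least $K_0\omega$.

Suppose that (a) fails. For large $k$, the half-length is then below $k^{h(\kappa)}\omega$ in the first case of Theorem 12(a), and at least $k^{h(\kappa)}\omega$ in the second. Since $\omega^2$ is rational and $h(\kappa)$ is a fixed rational number, this comparison can be made in polynomial time. Thus $\mathrm P=\mathrm{NP}$. Part (b) follows in the same way from Theorem 12(b). ❑

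### 5.3 Illustration

A natural refinement of the ellipsoid is to add the defining inequalities with weights $\nu\in[0,\infty)^k$. This gives
$$\mathcal E_\nu=\Big\{m:\sum_j\nu_jm_j(\mathbf Cm)_j\le\sum_j\nu_j\Big\}\supseteq\mathcal M(\mathbf C).$$
Optimising the weights is the Lagrangian relaxation of the problem defining $K$, and it is exact for orthogonal regressors. The following example shows, without complexity assumptions, that it can lose the full order $\sqrt k$.

**Proposition 15.** *For every $\varepsilon\in(0,1)$ there are a constant $A'$ and matrices of arbitrarily large dimension, with $\operatorname{cond}(\mathbf C)\le A'\log^{12}k$, such that*
$$K(\mathbf C)\le A'\qquad\text{and}\qquad\inf_{\nu\ge0}\ \sup_{m\in\mathcal E_\nu}\frac{m_1}{\omega}\ge(1-\varepsilon)\sqrt k .$$

**Proof** Let $V\subseteq\mathbb R^{18}$ consist of the vectors formed by six copies of a triple with sum zero. In such a triple, the largest absolute value is the sum of the other two. The three absolute values thus cannot all lie in $(2t/3,4t/3)$, so $V$ is $\frac13$-uneven. Use the parameters of Lemma 11 and let $B\to\infty$. Then $K\le A\sqrt{18}$, and eventually $\Lambda\ge(1-\varepsilon)\sqrt k$.

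Let $s$ range over the three elements of $V$ given by the cyclic shifts of $\sqrt{3/2}\,(1,-1,0)$. Each $s_i^2$ has average 1. By Proposition 8, each product $m_j(\mathbf Cm)_j$ has average 0 or 1 over the three vectors $m(s)$. For every $\nu$, at least one of these vectors therefore lies in $\mathcal E_\nu$. Its first coordinate is $\Lambda\omega$. ❑

## 6 Conclusion

> The best is the enemy of the good.
>
> *Voltaire*

Under uniform, consistent tuning, the set $\mathcal M$ describes the worst-case error of the adaptive LASSO exactly. Unless $\mathrm P=\mathrm{NP}$, this description cannot be turned into an efficient procedure giving nearly shortest intervals for single coefficients on all designs. The enclosing ellipsoid loses at most a factor $\sqrt k$, and no polynomial-time bound guarantees a smaller power of $k$.

These are worst-case statements, and they do not exclude good algorithms for special classes of designs. The exponent $h(\kappa)$ obtained here is small for moderate $\kappa$, and we do not claim that its rate of convergence to $1/2$ is optimal.

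## A Appendix

### A.1 Gap satisfiability

A 3CNF-5 formula has three literals of distinct variables in each clause, and each variable occurs in exactly five clauses. The following is Proposition 2.1.2 of Feige (1998).

**Lemma 16.** For some $\delta>0$ it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses.

### A.2 Sign vectors in subspaces

**Lemma 17.** There is a rational $\gamma\in(0,1)$ such that it is NP-hard to distinguish rational subspaces $V\subseteq\mathbb R^N$ containing a sign vector from $\gamma$-uneven ones. One may require that $2N$ is a perfect square and that $N$ exceeds any given constant.

**Proof** We may take $\delta$ in Lemma 16 to be rational. Consider a formula with $T$ clauses, and hence $3T/5$ variables. Introduce a coordinate $v_i$ for each variable and three coordinates $v_{e,1},v_{e,2},v_{e,3}$ for each clause $e$. There are $N_0=18T/5$ coordinates in total.

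Give a literal of variable $i$ the value $v_i$ if it is positive and $-v_i$ if it is negated. Let $\Sigma_e(v)$ be the sum of the three literal values in clause $e$. Define $V_0$ by requiring that $v_{e,3}$ is the same for all $e$ and that
$$\Sigma_e(v)+v_{e,1}+v_{e,2}=v_{e,3}\qquad\text{for all }e.\tag{6}$$

A satisfying assignment, written as signs with $+1$ for true, has $\Sigma_e\in\{-1,1,3\}$. With $v_{e,3}=1$, equation (6) can then be solved by signs $v_{e,1},v_{e,2}$. So $V_0$ contains a sign vector.

Now suppose that every assignment violates at least $\delta T$ clauses. Let $v\in V_0$ and $t>0$. Replacing $v$ by $-v$ if necessary, assume $v_{e,3}\ge0$. Declare variable $i$ true if $v_i\ge0$. In a violated clause, all three literal values are non-positive. By (6), $v_{e,1}+v_{e,2}$ is then the sum of the absolute values of the other four coordinates in that equation.

If all six absolute values lay in $(2t/3,4t/3)$, this sum would be both smaller and larger than $8t/3$. Hence one of the six differs from $t$ by at least $t/3$. Each coordinate occurs in at most five of the equations (6), so there are at least $\delta T/5=\delta N_0/18$ such coordinates. Thus $V_0$ is $\gamma$-uneven with $\gamma=\delta/18$.

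Finally, let $V=\{(v,\dots,v):v\in V_0\}$ with $2J^2N_0$ copies, where $J$ is any fixed positive integer. This preserves both properties and gives $2N=(2JN_0)^2$. ❑

## References

Amann, N. D. (2018). *Confidence Sets Based on the Adaptive LASSO Estimator*. Diploma thesis, TU Wien.

Amann, N. and U. Schneider (2023). "Uniform Asymptotics and Confidence Regions Based on the Adaptive Lasso with Partially Consistent Tuning". In: *Econometric Theory* 39. arXiv:1810.02665.

Belevitch, V. (1968). *Classical Network Theory*. Holden-Day.

Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). "Valid Post-Selection Inference". In: *Annals of Statistics* 41, pp. 802–837.

Charikar, M., A. Newman and A. Nikolov (2011). "Tight Hardness Results for Minimizing Discrepancy". In: *Proceedings of SODA 2011*, pp. 1607–1614.

Dobriban, E. and J. Fan (2016). "Regularity Properties for Sparse Regression". In: *Communications in Mathematics and Statistics* 4, pp. 1–19.

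Ewald, K. and U. Schneider (2018). "Uniformly Valid Confidence Sets Based on the Lasso". In: *Electronic Journal of Statistics* 12, pp. 1358–1387.

Feige, U. (1998). "A Threshold of ln n for Approximating Set Cover". In: *Journal of the ACM* 45, pp. 634–652.

Fu, M. (1997). "The Real Structured Singular Value Is Hardly Approximable". In: *IEEE Transactions on Automatic Control* 42, pp. 1286–1288.

Poljak, S. and J. Rohn (1993). "Checking Robust Nonsingularity Is NP-Hard". In: *Mathematics of Control, Signals, and Systems* 6, pp. 1–9.

Pötscher, B. M. (2009). "Confidence Sets Based on Sparse Estimators Are Necessarily Large". In: *Sankhyā A* 71, pp. 1–18.

Pötscher, B. M. and U. Schneider (2010). "Confidence Sets Based on Penalized Maximum Likelihood Estimators in Gaussian Regression". In: *Electronic Journal of Statistics* 4, pp. 334–360.

Reichold, K. and U. Schneider (2025). "Beyond the Oracle Property: Adaptive LASSO in Cointegrating Regressions with Local-to-Unity Regressors". arXiv:2510.07204.

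Sharma, D. (2026). "Computational Complexity of Data-Driven Configuration for Integer Programming, Clustering, and Learning Algorithms". arXiv:2611.41887.

Treil, S. (n.d.). "The Gap between Complex Structured Singular Value μ and Its Upper Bound Is Infinite". Manuscript, `www.math.brown.edu/~treil/papers/mu/mu1.pdf`.

Zou, H. (2006). "The Adaptive Lasso and Its Oracle Properties". In: *Journal of the American Statistical Association* 101, pp. 1418–1429.
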